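# Machine Precision and the Long Run of Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic stability results for Q-learning place the Q-values on a grid that stands for machine precision. I ask how the prediction can depend on this grid, for two memoryless, undiscounted ε-greedy learners who break ties at random and whose experimentation vanishes. Let the learning rate be 0.9 and round to $n$ decimals. For every property of $n$ decidable in linear space, there is a game with integer payoffs in which the learners select one strict equilibrium if $n$ has the property and another if it does not. Conversely, the dependence on $n$ is always decidable in quadratic space. The prediction thus need not converge as the grid is refined, and no algorithm finds the limit whenever it exists. These games have many actions and repeated payoffs. I also show that in a prisoner's dilemma with equal lowest payoffs and a large temptation, the learners cooperate on every grid but not in exact arithmetic.

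## 1. Introduction

Dolgopolov (2024) characterizes the long-run behavior of Q-learners in a prisoner's dilemma. To obtain a finite Markov chain, he rounds the Q-values to a fine grid, as a computer would. The size of the grid does not appear in his answer. In particular, ε-greedy learners defect on every grid. In this paper I ask whether the grid is irrelevant in general and, if not, in what ways the outcome can depend on it.

One would expect little dependence. Each update is a contraction, so rounding errors do not accumulate, and experimentation keeps overwriting old information. Xu and Zhao (2026), who extend the analysis to Bertrand-style games, also use a grid and remark that real values would add no insight. Their results indeed hold on all sufficiently fine grids.

I show that the outcome can depend on the number of digits in any way that a computer with proportionally many memory cells could calculate. For learning rate 0.9, there is a game in which two ε-greedy learners select the efficient equilibrium exactly when they keep a prime number of decimals. In other games the outcome settles as the grid is refined, but no computable function of the payoffs says how many digits are enough. These games are built for the purpose. Rounding also matters in the prisoner's dilemma itself, in the boundary case of Nowak and May (1992) where the two lowest payoffs coincide. If the temptation is large, cooperation there is created entirely by rounding.

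The closest results on fragility change something economically visible. Bergin and Lipman (1996) overturn stochastic stability by making mutation rates depend on the state. Banchio and Mantegazza (2022) obtain cooperation by sending the learning rate to zero at a fixed experimentation rate. Here the payoffs, the learning rate and the experimentation rule are all fixed. Izquierdo and Polhill (2006) discuss rounding errors in simulations of agent-based models, whereas the dependence below persists at arbitrarily high precision.

Another related literature embeds computation in dynamics. Andrade et al. (2023) show that replicator dynamics, which are deterministic and real-valued, are Turing complete. Braverman et al. (2015) relate the precision of general noisy systems to space-bounded computation, and my two bounds have the same flavor. I borrow the use of digits as a tape from Moore (1990), the verification of a guessed computation by comparing words from Post (1946), and chains of single mutations from Nöldeke and Samuelson (1993). The difficulty here is that only the payoffs can be designed, while either learner may try any action at any stage of the computation.

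Section 2 sets up the model. Section 3 builds the games, finds their recurrent classes and selects among them. Section 4 returns to the prisoner's dilemma, and Section 5 discusses the limits of the results.

## 2. Preliminaries

Two players repeatedly play a finite game. Each keeps one Q-value per action, lying between the smallest and the largest payoff of that action. A state $g$ lists all these values. After each period, a player updates only the value of the action she played.

A *grid rule* keeps the values on a finite grid that contains the payoffs. It moves the value strictly toward the realized payoff, without overshooting, unless the two are already equal. This is the class studied by Dolgopolov (2024). My main example is Q-learning with rate 0.9 and $n\ge1$ decimals. For an integer payoff $\pi$, it replaces the value $q$ by

$$U(q,\pi)=\text{the multiple of }10^{-n}\text{ nearest to }0.1\,q+0.9\,\pi, \tag{1}$$

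with ties rounded up. This is a grid rule, and it is nondecreasing in $q$.

### 2.1. Unperturbed dynamics

An action is *greedy* if it has the player's highest value. In the unperturbed process $P_0$, each player chooses uniformly among her greedy actions. I call a state *absorbing* if each player has a unique greedy action and its value equals her payoff at the greedy profile.

### 2.2. Perturbed dynamics

In the perturbed process $P_\beta$, each player independently draws her action uniformly from all her actions with probability $\beta$, and otherwise acts as in $P_0$. An *experiment* is the play of a non-greedy action by one player.

Under a grid rule, playing every profile sufficiently many times in a fixed order leads from all states to the same state. Hence $P_\beta$ has a unique stationary distribution $\mu_\beta$.

**Definition 1.** A profile is the *long-run outcome* if its stationary frequency tends to one as $\beta\to0$, with the grid held fixed.

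I use the following standard facts about finite perturbed chains (see Young, 1993). Limits of $\mu_\beta$ are supported on the recurrent classes of $P_0$. Suppose that all these classes are absorbing states. The remaining states then have mass $O(\beta)$. The *cost* $c(g,g')$ between distinct absorbing states is the least number of experiments on a path from $g$ to $g'$ with no absorbing state in between. The probability that $g'$ is the next absorbing state after $g$ has exact order $\beta^{c(g,g')}$. Multiplying it by $\mu_\beta(g)$ gives the *flow* from $g$ to $g'$. The flows into and out of any set of absorbing states are equal.

**Definition 2.** A set $E$ of positive integers is *decidable in linear space* if some deterministic Turing machine, confined to $n$ initially blank cells of which the first and last are marked, always halts and accepts exactly when $n\in E$.

Since the tape alphabet is arbitrary, this is the same as using $O(n)$ bits of memory.

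## 3. General results

Unless stated otherwise, this section uses rule (1). I first describe simple programs that operate on Q-values, and then a game in which the learners execute them.

### 3.1. Programs

A *program* has finitely many *registers*, each holding a grid value, and finitely many *lines* of three kinds.

- An *update line* $k$ has a successor $k^+$ and a nonempty list of pairs $(r,v)$, with distinct registers $r$ and $v\in\{0,1,2,3\}$. A run chooses one pair, replaces $r$ by $U(r,v)$, and moves to $k^+$.
- A *test line* has a level $v\in\{2,3\}$ and a list of *exits* $(z,j)$, each consisting of a register and a target line. A run may take this exit if $z$ is a largest register and all other registers are strictly below $v$. It then sets $z=v$ and moves to $j$.
- There are two *final lines*, $H$ and $L$.

A run starts at line 1 with arbitrary register values in $[-5,-1)$. It may get stuck at a test. Line 1 and the targets of exits are called *entrances*. I require the following.

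**(P1)** Each register belongs to at most one exit. One *spare* register belongs to none.

**(P2)** The targets of exits are distinct from each other and from line 1. No entrance is the successor of an update line. Each entrance is an update line with the single pair $(\text{spare},1)$, and its successor is an update line.

**(P3)** There is no cycle of fewer than three lines.

**(P4)** In every run, all registers lie in $[0,3]$ at every test line.

The next lemma measures how much a register remembers.

**Lemma 1.** *(i) If values $q\ge0.9$ and $q'\le0.1$ receive the same sequence of at most $n$ updates with integer payoffs, the first remains strictly larger.*

*(ii) After $j$ updates with payoff 2, a value in $[0.9,1]$ is below 2 if $j\le n$, and equals 2 if $j>n$.*

*Proof.* By monotonicity it suffices to check the endpoints. In (i), after $j<n$ updates the values are exactly $c_j+0.9\cdot10^{-j}$ and $c_j+0.1\cdot10^{-j}$, where $c_j$ is a multiple of $10^{-j}$. At $j=n$ they round to $c_n+10^{-n}$ and $c_n$. In (ii), both endpoints are at distance $10^{-n}$ from 2 after $n$ updates, and the next update rounds this distance to zero. ∎

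**Lemma 2.** *Let $E$ be decidable in linear space. From a machine deciding $E$ one can construct a program such that, for every $n$ and all starting values, $H$ is reachable if and only if $n\in E$, and $L$ is reachable if and only if $n\notin E$.*

*Proof.* I leave the entrances implicit. The program first updates every register with payoff 1, which brings it into $[0,1]$. Between the routines below, all registers stay in $[0,1]$, except for one counter in $[0,2]$.

*Choice.* Take new registers $z,z'$. Use an update line with the list $(z,3),(z',3)$, followed by a test of level 3 with one exit for each. Only the exit of the chosen register can be taken. Afterwards, update that register with 0. The program can therefore branch and loop freely. In particular, it can guess, symbol by symbol, any word accepted by a given finite automaton.

*Writing.* A configuration of the machine is a word whose symbols record the cell contents, the head, its state and the end marks. Only the first symbol carries the left mark. Encode symbols by $d$ bits, and call $d$ registers a *bank*. To write a word into a bank, first give each register a freely chosen number of updates with 0. Then, for each symbol, update each register with its bit.

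*Comparison.* To check $r$ against $r'$, update both with 3 and apply a test of level 3 whose only exit uses $r$. Then update both with 0. The check can be passed if and only if $U(r,3)\ge U(r',3)$.

*Equality.* Suppose a configuration $w$ of length $n$ is written in banks $X,X'$, and a configuration $u$ of any length is written in banks $Y,Y'$. Check each register of $X$ against its counterpart in $Y$, and each register of $Y'$ against its counterpart in $X'$. If $u=w$ and the banks were brought exactly to zero before writing, all checks can be passed.

Suppose $u\ne w$. Because of the left mark, neither word is a suffix of the other. Align their right ends, take the last position at which they differ, and take a bit that differs there. Just after it is written, the registers for one word are at least 0.9 and those for the other are at most 0.1. At most $n$ identical updates follow, counting the one in the comparison. By Lemma 1(i), the order stays strict in both pairs of banks, so one of the two checks fails.

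*Length.* Update the counter $c$ with 1, so that $c\in[0.9,1]$. Guess and write an initial configuration, of length $j$ say, updating $c$ with 2 once per symbol. Update a new register $z$ with 3 and apply a test of level 2 whose only exit uses $z$. By Lemma 1(ii), this can be passed exactly when $j\le n$, and it leaves $z=2$. Update $c$ with 2 once more and apply a test of level 3 whose only exit uses $c$. This can be passed exactly when $c=2$, that is, when $j\ge n$. Finally, update $c$ and $z$ with 0.

At this point the program holds the initial configuration of length $n$. It now repeatedly chooses one of three steps:

1. Guess a configuration $u$ together with its successor $u'$, write both, check that $u$ equals the held configuration, and continue with $u'$.
2. Guess and write an accepting configuration, check equality, and go to $H$.
3. Guess and write a rejecting configuration, check equality, and go to $L$.

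A move of the machine is local, so finite automata recognize all these words and pairs of words. Two copies of the loop alternate, each writing $u'$ into the banks that the other reads. Each of the six equality checks has its own four banks, and a word is written into every bank that may need it. This gives (P1), and (P2)–(P4) hold by construction.

By induction, every run holds only true configurations of the machine, and some run follows the machine until it halts. ∎

### 3.2. Recurrent classes (unperturbed process)

I now turn a program into a game. Each player has an outside action $O$. For every line $k$, player 1 has a *control* action $s_k$ and player 2 has a control action $a_k$. The registers are further actions of player 1, and their contents are their Q-values.

| Case | Profile | Payoffs |
|---|---|---|
| $k$ not final | $(s_k,a_k)$ | $(100,100)$ |
| final lines | $(s_H,a_H)$ | $(1800,1800)$ |
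| | $(s_L,a_L)$ | $(1700,1700)$ |
| $k$ an update line | $(s_{k^+},a_k)$ | $(5,-5)$ |
| | $(s_k,a_{k^+})$ | $(-5,5)$ |
| | $(r,a_k)$, with $(r,v)$ listed at $k$ | $(v,-20)$ |
| $k$ a test of level $v$ with exit $(z,j)$ | $(s_k,a_j)$ | $(-5,150)$ |
| | $(z,a_j)$ | $(v,50)$ |
| | $(z,a_k)$ | $(v,-20)$ |
| line 1 | $(O,a_1)$ | $(-1,50)$ |
| $r$ a register, $k$ not final | any other $(r,a_k)$ | $(150,-20)$ |

At every remaining profile, $O$ earns $-1$, a control of a final line earns $-20$, and any other action earns $-5$. By (P1)–(P3), no profile is assigned twice. Both final profiles are strict Nash equilibria.

The value of $O$ is always $-1$. Call an action *dead* if its value is below $-1$, and *alive* otherwise. Only an experiment can revive a dead action.

For an entrance $k$, let $z_k$ be the register of the exit leading to it, with $z_1=O$. Call a profile *viable* if both payoffs are at least $-1$. The viable profiles are $(O,O)$, the profiles $(s_k,a_k)$, and the profiles $(z_k,a_k)$ for entrances $k$.

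Let $\Sigma_i$ be the sum of player $i$'s values with one largest value omitted. The next lemma rests on a monotonicity that Conjeaud (2026) uses for the second-highest value.

**Lemma 3.** *In any game and under any grid rule, $\Sigma_i$ never increases under $P_0$. If a profile is played in a recurrent class, the class contains a state at which both its actions are greedy and their values equal their payoffs.*

*Proof.* Updating a greedy action leaves $\Sigma_i$ unchanged if the action remains greedy, and lowers it otherwise. On a recurrent class $\Sigma_i$ is therefore constant, and played actions remain greedy. The profile can thus be repeated until the values reach the payoffs. ∎

**Lemma 4.** *In the game of a program, every recurrent class is an absorbing state with a viable profile.*

*Proof.* Greedy values are at least $-1$, so by Lemma 3 only viable profiles are played in the class. Take one with the largest payoff sum, and the state given by Lemma 3. Suppose player $i$ has a second greedy action there. Switching to it gives another viable profile played in the class. This profile pays her no less, since $\Sigma_i$ cannot fall.

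The only viable profiles that differ in one action are $(z_k,a_k)$ and $(s_k,a_k)$, and $(O,O)$ and $(O,a_1)$. In each pair, a switch that does not hurt the mover strictly raises the sum. This contradicts the choice of profile. ∎

A *start state* is an absorbing state with profile $(O,O)$. All other actions are dead there, so the registers lie in $[-5,-1)$.

By Lemma 4, the unperturbed process ends at a viable profile of living actions. In particular, it ends at a start state once all controls of player 2 are dead. Whenever it ends at a start state after leaving another profile, I say that play *collapses*.

### 3.3. Stochastically stable states (perturbed process)

An absorbing state is *at line $k$* if its profile is $(s_k,a_k)$ or $(z_k,a_k)$. Such a state is *faithful* if two conditions hold:

- Some run of the program reaches line $k$ with the current register values.
- All unplayed controls are dead, except that at $(s_k,a_k)$, with $k$ an update line, $s_{k^+}$ and $a_{k^+}$ may have values in $[2.5,5]$.

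Start states also count as faithful. The next lemma says that a single experiment can advance the program or restart it, but cannot corrupt it.

**Lemma 5.** *(i) From a faithful state that is not at a final line, transitions of cost 1 lead only to faithful states.*

*(ii) Every run beginning with the register values of a start state can be reproduced from that state by transitions of cost 1.*

*Proof.* I go through all single experiments.

*Case 1: a start state.* Trying $a_1$ raises its value to at least 43 and leads to a faithful state with profile $(O,a_1)$. Any other tried action stays dead.

*Case 2: profile $(z_k,a_k)$.* Here $a_k$ has value 50 and all other controls are dead. Player 1 has four kinds of experiment.

- Trying $s_k$ leads to $(s_k,a_k)$ with unchanged registers.
- Trying $s_{k^+}$ raises it to at least 4, because $k^+$ is not final. It is then played until $a_k$ dies, and play collapses.
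- Trying a register other than $z_k$ pays $a_k$ the amount $-20$, which kills it. Play collapses.
- Any other experiment revives nothing and leaves $a_k$ at 0.5 or more. The profile resumes.

An experiment by player 2 revives nothing, by (P1), but may change the value of $z_k$. If $z_k$ dies, or another register is later played against $a_k$, play collapses. Otherwise $z_k$ returns to its old value.

*Case 3: profile $(s_k,a_k)$, experiments that do not move play.* The played actions have value 100, and all other values are at most 5. Consider an experiment with $O$ or with a control, other than $a_j$ for an exit $(z,j)$ of $k$. The opponent earns at least $-5$, so her value stays at 5.5 or more and the profile resumes. If $s_{k^+}$ or $a_{k^+}$ was tried, its value is now in $[2.5,5]$. Any other tried control stays dead. At an entrance, trying $z_k$ changes nothing in the end, since its value already equals its payoff.

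*Case 4: profile $(s_k,a_k)$, any other register $r$ is tried.* The value of $a_k$ falls to $-8$. Play collapses unless $k$ is an update line and $a_{k^+}$ is alive. In that case player 2 turns to $a_{k^+}$. Since $k^+$ is not an entrance, this action dies as soon as it meets a register or $O$.

If $r$ is not listed at $k$, its value now exceeds 100. It is played again and play collapses.

If $r$ is listed, it has been updated exactly as the program prescribes. Player 1 then plays $s_k$ twice against $a_{k^+}$. Its value falls to 5.5 and then below $-1$, while $a_{k^+}$ stays in $[2.5,5]$. If she next plays $s_{k^+}$, the process reaches a faithful state at $k^+$. Otherwise play collapses. The first alternative is ensured by trying $a_{k^+}$ once and $s_{k^+}$ twice beforehand, which puts $s_{k^+}$ above 3.

*Case 5: profile $(s_k,a_k)$ at a test of level $v$, and $a_j$ is tried for an exit $(z,j)$.* The value of $a_j$ rises above 100, so $(s_k,a_j)$ is played twice in all and $s_k$ dies. All controls of player 1 are now dead. Play either collapses or ends at $(z,a_j)$.

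Suppose it ends at $(z,a_j)$. By (P4) the registers are nonnegative, and they earn nonnegative payoffs against $a_j$ and $a_k$. So player 1 plays registers while player 2 plays these two actions. The value of $a_j$ is at most 150, so meeting any register other than $z$ would kill it. In particular, the first register played is $z$, whose value $z^0$ was therefore largest. Now $a_j$ is between 50 and 60. Hence $a_k$ is played once and dies, and only $(z,a_j)$ is played afterwards.

If a register $r\ne z$ had been played against $a_k$, then $U(z^0,v)\le r\le z^0$. This forces $z^0\ge v$ and $r\ge v$. Its payoff would be $v$ or 150, so $r\ge v$ would persist. But $z$ is uniquely greedy, with value $v$, in the absorbing state. Thus the other registers are unchanged and below $v$. The exit was permitted, and the new state is faithful.

Conversely, if the exit is permitted, $z$ can be played first and is uniquely greedy from then on. Play then ends at $(z,a_j)$.

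These cases prove (i). Cases 1, 2, 4 and 5 supply the steps for (ii). ∎

It remains to study the final lines. Let $F$ be one of them and $F'$ the other. Write $F_i$ and $F'_i$ for player $i$'s controls of these lines.

An absorbing state at $F$ is *clean* if all other controls are dead and all registers are at most 3. It is *safe* if one of the following holds:

- **(a)** All unplayed actions have values at most 150.
- **(b)** The registers are at most 3, all controls of non-final lines are dead, and each $F'_i$ is either at most 144 or in $[1000,1620]$.

Faithful states at $F$ are clean, and clean states are safe.

**Lemma 6.** *(i) From a clean state at $F$, cost 1 leads only to clean states at $F$, and some transition of cost at most 2 leads to a start state.*

*(ii) From a clean state at $F$, cost 2 leads only to safe states at $F$ or to start states.*

*(iii) From a safe state at $F$, cost 1 leads only to safe states at $F$ or to start states.*

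*(iv) From every absorbing state, a chain of transitions of cost 1 leads to a clean state or a start state.*

*Proof.* At the profile of $F$, a tried action other than $O$ earns at most $-5$. The opponent earns $-20$ or $5$, so starting from an absorbing state her value falls into $[152,185]$.

(i) The first claim follows at once. If player 1 tries $O$ twice in a row, $F_2$ falls to at most $-1.8$ and play collapses.

(ii) Suppose the two experiments are simultaneous. If they form the profile of $F'$, both values land in $[1000,1620]$ and (b) holds. Otherwise the payoffs are at most 150 and (a) holds. If the experiments are separate, each is made against a control of $F$, so nothing is revived. The process then ends at a clean state at $F$ or at a start state.

(iii) Under (a), the profile resumes and (a) persists. Under (b), let $j$ experiment and let $i$ be her opponent. The conditions in (b) still hold, and $F_i\in[152,185]$. If $F'_i\le144$, the profile resumes. Otherwise $F'_i$ meets $F_j$, which leaves
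$$F'_i\in[82,144],\qquad F_j\in[152,162].$$
Player $i$ returns to $F_i$. If $F'_j\le144$, the profile resumes and (b) holds. Otherwise $F'_j$ meets $F_i$, which leaves $F'_j\le144$ and $F_i\le0.5$. Then $F'_i$ meets $F_j$ again and both die. No viable profile of living actions is left except $(O,O)$.

(iv) At a non-final line $k$, trying the spare register kills $a_k$. This reduces the number of living controls of player 2. At a final state that is not clean, try a living unplayed action other than $O$. This revives nothing and strictly lowers $\Sigma_1+\Sigma_2$, which cannot rise afterwards by Lemma 3. The pair consisting of that number and this sum decreases lexicographically, so the procedure stops. ∎

I can now state the main result.

**Proposition 1.** *Let $E$ be decidable in linear space. There is a two-player game with integer payoffs and two Pareto-ranked strict equilibria such that, under rule (1) and for every $n\ge1$, the long-run outcome is the better equilibrium if $n\in E$ and the worse one if $n\notin E$. The game can be computed from a machine deciding $E$.*

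*Proof.* Take the game of the program in Lemma 2. Fix $n$. Let $F$ be the reachable final line and $F'$ the other.

I first show that every absorbing state that is not clean has mass $O(\beta)$. By Lemma 6(i), the flow out of the set of clean states is $O(\beta^2)$, and hence so is the flow into it. A non-clean state with a transition of cost 1 into this set therefore has mass $O(\beta)$. Next, if $g'$ has mass $O(\beta)$, its outflow and inflow are $O(\beta^2)$. So every $g$ with $c(g,g')=1$ also has mass $O(\beta)$. By Lemmas 6(iv), 5(ii) and 2, working backwards in this way reaches all non-clean absorbing states.

Now let $W$ consist of the faithful states and the safe states at $F$. By Lemma 2, it contains no state at $F'$. Leaving $W$ from a clean state costs at least 3, by Lemma 6(i) and (ii). The other states of $W$ have mass $O(\beta)$, and leaving from them costs at least 2, by Lemmas 5(i) and 6(iii). The flow out of $W$, and therefore the flow into it, is $O(\beta^3)$.

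By Lemma 6(i), every clean state at $F'$ enters $W$ at cost at most 2. These states thus have mass $O(\beta)$ as well. The clean states at $F$ carry mass $1-O(\beta)$. ∎

Up to squaring the amount of memory, no more complicated dependence is possible.

**Proposition 2.** *Fix a two-player game with integer payoffs and a profile. The set of $n$ for which this profile is the long-run outcome under rule (1) is decidable with $O(n^2)$ bits of memory.*

*Proof.* There are $M=2^{O(n)}$ states. For a constant $D$, the entries of $D(I-P_\beta)$ are integer polynomials in $\beta$. The absolute values of all coefficients in a row sum to at most a constant integer $K$.

Since the stationary distribution is unique, the adjugate of this matrix has rank one. It follows that $\mu_\beta(g)$ is proportional to the principal minor $m_g(\beta)$ that omits $g$. So $g$ has positive limiting mass exactly when $m_g$ has the lowest order of vanishing at zero. The profile is the long-run outcome exactly when it is the only greedy profile at every such state.

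The absolute coefficients of $m_g$ sum to at most $K^M$. Put $\beta_0=1/(4K^M)$. If $m_g$ has order $j$, then
$$\tfrac34\,\beta_0^{\,j}\le |m_g(\beta_0)|\le K^M\beta_0^{\,j}.$$
These ranges are disjoint for different $j$, so one evaluation determines the order.

After clearing denominators, this evaluation is an integer determinant of size $M-1$ with entries of $O(M)$ bits. Integer determinants can be computed in space quadratic in the logarithm of the input length (Borodin, 1977; Borodin et al., 1983). Recomputing the entries when they are needed gives space $O(\log^2M)=O(n^2)$. ∎

Two consequences concern the practice of taking a "sufficiently fine" grid.

**Corollary 1.** *Under rule (1), the long-run outcome need not converge as $n\to\infty$. In one game it is the efficient equilibrium if $n$ is prime, and an inefficient one otherwise.*

*Proof.* Trial division decides primality in linear space. ∎

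**Corollary 2.** *Consider the games with integer payoffs whose long-run outcome under rule (1) exists and is the same for all large $n$. No algorithm finds this outcome from the payoffs. No computable function of the payoffs bounds the precision from which it prevails.*

*Proof.* Given a Turing machine, let $E$ be the set of $n$ such that it halts on empty input within $n$ steps. A linear-space machine for $E$ can be constructed effectively. In the game of Proposition 1, the outcome is eventually the better equilibrium if the machine halts, and always the worse one if it does not. Finding the eventual outcome would solve the halting problem. So would a computable bound, by Proposition 2. ∎

## 4. Prisoner's dilemma

Let $\pi_{ab}$ be the payoff from playing $a$ against $b$, where $C$ is cooperation and $N$ is defection. Dolgopolov (2024) finds that ε-greedy learners defect when $\pi_{NC}>\pi_{CC}>\pi_{NN}>\pi_{CN}$. The games above work because different actions of one player share a payoff. The dilemma has this feature at the boundary $\pi_{NN}=\pi_{CN}$, and there rounding alone reverses the prediction.

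By *exact arithmetic* I mean the update $q\mapsto(1-\alpha)q+\alpha\pi$ with $0<\alpha<1$, where each value starts strictly between the two payoffs of its action.

**Proposition 3.** *Let $\pi_{NC}>\pi_{CC}>\pi_{NN}=\pi_{CN}$.*

*(i) Under every grid rule, $(C,C)$ is the long-run outcome.*

*(ii) In exact arithmetic, if $\alpha(1-\alpha)^3(\pi_{NC}-\pi_{NN})>\pi_{CC}-\pi_{NN}$, the limit superior over time of the expected frequency of $(C,C)$ is $O(\beta)$.*

*Proof.* Normalize $\pi_{NN}=\pi_{CN}=0$, $\pi_{CC}=1$ and $\pi_{NC}=T$.

(i) Consider a recurrent class and apply Lemma 3. If an asymmetric profile is played in it, there is a state at which the cooperator's greedy value is 0. Both her values are then 0, so $(N,N)$ is played in the class too. If $(N,N)$ is played, the class contains the state with all four values 0. From there, repeated play of $(C,C)$ leads to an absorbing state, contradicting recurrence. Thus only $(C,C)$ is played in recurrent classes.

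(ii) Put $\lambda=1-\alpha$, so that $\alpha\lambda^3T>1$. Let $x_i\in(0,T)$ and $y_i\in(0,1)$ be player $i$'s values of $N$ and $C$.

*Greedy play.* Suppose that
$$x_j\ge\alpha T\quad\text{and}\quad y_i\ge\lambda^2x_i. \tag{2}$$
Then $i$ defects at most three times before cooperating. Meanwhile $x_j\ge\alpha\lambda^3T>y_j$, so $j$ defects. Whenever $i$ greedily cooperates against a defection, the new state has $x_j\ge\alpha T$ and $y_i\ge\lambda x_i$, so (2) holds.

Greedy play from any state therefore consists of a possibly empty run of $(N,N)$, followed either by $(C,C)$ forever or by an *exploitation phase*. In that phase, one player $j$ always defects, and the other player $i$ never defects more than twice in a row. After its first period, $x_j\ge\alpha\lambda^2T$ and $y_i\ge\lambda x_i$.

*Critical periods.* Call a period of a greedy path *critical* if a single experiment in it can produce a state from which greedy play reaches $(C,C)$. I claim that each path has at most $K$ critical periods, where $K$ depends only on $\alpha$.

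No period of $(C,C)$ is critical, since a defection gives (2). Consider an exploitation phase after its first period. If $i$ experiments with $C$, then (2) holds. If $i$ experiments with $N$, or $j$ experiments while $i$ cooperates, the new state has $x_j>1$ and $y_i>x_i$. Exploitation then resumes.

There remain the periods of $(N,N)$ in which a player $e$ tries $C$ against her opponent $o$, either in the initial run or with $e=j$. The new value $x_o'$ lies in $[\alpha T,T]$, so $o$ keeps defecting. To reach $(C,C)$, both players must leave the ensuing run of $(N,N)$ in the same period. Their ratios $x_o'/y_o$ and $x_e/(\lambda y_e)$ must then be within a factor $\lambda$ of each other. In terms of the values before the experiment, this requires
$$\alpha\lambda^2T\le \frac{x_e\,y_o}{y_e}\le T. \tag{3}$$
During the initial run, the middle term is multiplied by $\lambda$ each period. During exploitation, $x_j$ stays in $[\alpha\lambda^2T,T]$, $y_j$ is constant, and $y_i$ is multiplied by $\lambda$ at least every third period. In both cases (3) holds in boundedly many periods, which proves the claim.

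*Counting.* Divide the first $t$ periods into spells, each ending with an experiment. The expected number of spells is at most $1+\beta t$. Each ends in a critical period with probability at most $K\beta$. The expected number of simultaneous experiments is at most $\beta^2t$.

Greedy play of $(C,C)$ can occur only in the first spell, or in a spell that follows one of these two events. Once it occurs, both players strictly prefer $C$, so the spell lasts at most $2/\beta$ further periods in expectation. The expected number of periods of $(C,C)$, including those caused directly by experiments, is therefore $O(\beta t+1/\beta)$. ∎

The two parts differ because of underflow. In exact arithmetic, an exploited player's two values approach zero together, and she keeps alternating between her actions. This feeds the defector indefinitely. On a grid both values reach zero, and she begins to randomize. Sooner or later she defects long enough to erase the defector's advantage.

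## 5. Conclusion

The closed-form results of Dolgopolov (2024) and Xu and Zhao (2026) do not depend on the size of a fine grid. This is a property of the games they study and not of Q-learning. For general games, no computable formula in the payoffs describes the fine-grid outcome, even when that outcome exists. A result that dispenses with the grid has to use the structure of the game.

The results have limits. Section 3 treats one learning rate, and experimentation vanishes before the grid is refined. Both constructions use random tie-breaking and exact equalities between the payoffs of different actions. Such equalities are common in economic models, where every losing bid or undercut price earns zero, but they are not generic. I do not know whether the outcome stabilizes on fine grids for almost every game.
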